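\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LA}{\mathcal{L}_{\mathrm{Async}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gt}{g_{\mathrm{tie}}}

\title{The Price of a Missing Clock:\\
Exact Regret Limits of Asynchronous Local Index Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asynchronous local index algorithm scores each arm of a stochastic bandit from
that arm's own rewards, and revises the score only when the arm is played. Gore and
Kalyanakrishnan (2026) proved that every such algorithm misses polylogarithmic regret
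on at least one instance, and asked for the best attainable rate. We show that a
uniformly good algorithm of this class has super-polylogarithmic regret on
\emph{every} instance whose means lie in $(0,1)$ and are not all equal. We then give
a necessary and sufficient condition for a family of instance-dependent guarantees to
be attainable. In particular, a rate $\phi(T)=O(T^\beta)$ with $\beta<1$ is attainable
on all instances if and only if every self-composition of $\phi$ eventually dominates
$\log T$. This excludes all fractional iterates of the logarithm, already for two
arms. Finally, we show that the optimal worst-case regret of the class with $K$ arms
is nearly linear: its order is
$T\log K/(\log T\cdot\log\log T\cdot\log\log\log T\cdots)$, with the lower bound
holding at infinitely many horizons.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly plays one of several arms
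with unknown reward laws, and is judged by how much it loses against the best arm.
The standard solutions give each arm a score and play the highest one. Their scores
either consult a clock or are redrawn in every round. This paper determines how much
is lost when the scores do neither.

\paragraph{The Bandit Instance.}
An \emph{arm} $b$ has a label $\ell(b)\in\mathbb N$ and a reward law on $[0,1]$ with
mean $\mu_b$. An \emph{instance} $\nu$ consists of $K\ge2$ arms with distinct labels.
Its largest mean is $\mu^*=\mu^*(\nu)$, and the gap of arm $a$ is
$\Delta_a=\mu^*-\mu_a$.

\paragraph{The Algorithm.}
An algorithm $\A$ pulls one arm per round and receives an independent draw from its
law. If $N_a(T)$ counts the pulls of $a$ in the first $T$ rounds, the regret is
\[
R_T(\A,\nu)=\sum_a\Delta_a\,\E[N_a(T)].
\]
For unrestricted algorithms the benchmarks are $\log T$ on a fixed instance
\citep{lai1985} and $\sqrt{KT}$ in the worst case \citep{audibert2009,degenne2016}.

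\subsection{Algorithm Classes}

We work in the model of \citet{gore2026}, in its presampled form. Every arm $b$
carries a tape of i.i.d.\ rewards $X_{b,1},X_{b,2},\dots$ and a tape of uniform random
variables $U_{b,0},U_{b,1},\dots$. All these variables are independent, within and
across arms. An arm keeps its label and tapes in every instance that contains it.

\begin{definition}[The class $\LA$]
An algorithm in $\LA$ is given by a measurable real function $f_{\mathrm{async}}$
and a rule $\gt$ that picks one element from each non-empty finite set of labels.
After $j\ge0$ pulls, arm $b$ has the index
\[
M_b(j)=f_{\mathrm{async}}\big(\ell(b),\,j,\,X_{b,1},\dots,X_{b,j},\,U_{b,j}\big).
\]
In each round the algorithm pulls the arm labelled $\gt(\Omega)$, where $\Omega$ is
the set of labels whose current index is largest.
\end{definition}

\paragraph{Good Algorithms.}
Fix a set $L$ of $K\ge2$ labels, and a set $\D$ of laws on $[0,1]$ that contains all
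Bernoulli laws. \emph{In all lower bounds, arms have labels in $L$ and laws in $\D$,
and instances have label set exactly $L$.} The algorithm may therefore be tailored to
$K$, $L$ and $\D$. We call it
\begin{itemize}
\item \emph{sublinear} if $R_T=o(T)$ on each such instance;
\item \emph{polynomially good} if on each such instance $R_T=O(T^\beta)$ for some
$\beta<1$, which may depend on the instance;
\item \emph{uniformly good} if $R_T=O(T^\beta)$ on each such instance for every
$\beta>0$.
\end{itemize}
Our upper bounds hold for all label sets and all laws on $[0,1]$. Constants in
$O(\cdot)$ may depend on the instance.

\paragraph{Rates.}
As in \citet{gore2026}, a \emph{rate} is an unbounded non-decreasing function
$\phi:[1,\infty)\to[1,\infty)$. We write $\phi^{\circ k}$ for its $k$-fold
composition. To compare rates we use the \emph{super-logarithm} $\Lambda$ and the
product $\Pi$ of iterated logarithms:
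\[
\Lambda(t)=\begin{cases}t,&0\le t\le1,\\1+\Lambda(\log t),&t>1,\end{cases}
\qquad
\Pi(t)=\begin{cases}1,&1\le t\le e,\\ \log t\cdot\Pi(\log t),&t>e.\end{cases}
\]
The function $\Lambda$ is an increasing bijection of $[0,\infty)$, and $\Pi$ is
non-decreasing and unbounded. By the chain rule,
\begin{equation}\label{eq:deriv}
\Lambda(t)-\Lambda(s)=\int_s^t\frac{dr}{r\,\Pi(r)}\qquad(1\le s\le t).
\end{equation}
Hence, for every fixed $\alpha>0$, as $t\to\infty$,
\begin{equation}\label{eq:slow}
\Lambda(\alpha t)-\Lambda(t)\to0,\qquad
\Lambda(t^\alpha)-\Lambda(t)=\Lambda(\alpha\log t)-\Lambda(\log t)\to0 .
\end{equation}
For real $d\ge0$, the \emph{$d$-th iterate of the logarithm} is the rate
\[
\log^{[d]}t=\Lambda^{-1}\big(\max\{\Lambda(t)-d,\,1\}\big).
\]
We have $\log^{[0]}t=t$, $\log^{[1]}t=\log t$ for $t\ge e$, and
$\log^{[d]}\circ\log^{[d']}=\log^{[d+d']}$. For $0<d<1$, \eqref{eq:slow} shows that
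$\log^{[d]}t$ grows faster than $(\log t)^c$, and even than $\exp((\log\log t)^c)$,
for every $c$. It grows more slowly than every positive power of $t$.

\subsection{Our Results}

The main theorem of \citet{gore2026} states that for each $\A\in\LA$ there is an
instance on which $R_T$ is not $O((\log T)^c)$ for any $c$. Its proof plays a
three-armed instance against a two-armed one. We strengthen the theorem in four ways,
each valid for every fixed $K\ge2$.

\paragraph{Polylogarithmic regret fails on every instance.}
If $\A\in\LA$ is uniformly good, then $R_T/(\log T)^c\to\infty$ for all $c$ on every
instance that has an arm with $0<\mu_a<\mu^*<1$ (Theorem~\ref{thm:every}). No fixed
super-polylogarithmic rate can replace $(\log T)^c$ here (Corollary~\ref{cor:sharp}).

\paragraph{The attainable rates have an exact description.}
Our main result, Theorem~\ref{thm:main}, decides which families of instance-dependent
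guarantees can be met in $\LA$. For a single rate $\phi=O(t^\beta)$ with $\beta<1$,
it says that regret $O(\phi(T))$ on all instances is attainable if and only if
\[
\text{for every }k,\qquad\phi^{\circ k}(t)\ge\log t\quad\text{for all large }t.
\]
So for every $\A\in\LA$ and every $d>0$, however small, some Bernoulli instance has
regret that is not $O(\log^{[d]}T)$. \citet{gore2026} asked for the smallest
attainable rate, and whether one can come arbitrarily close to polylogarithmic regret.
There is no smallest rate, and the second answer is no (Corollary~\ref{cor:uniform}).

\paragraph{All instances share one logarithm.}
Call the supremum of those $d$ with $\E[N_a(T)]=O(\log^{[d]}T)$ the \emph{depth} of
arm $a$. For a polynomially good algorithm, depths are bounded by the mass that one
probability measure on $[0,1]$ places between $\mu_a$ and $\mu^*$. Up to atoms at the
endpoints, every probability measure is attained (Theorem~\ref{thm:depth}). The index
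``empirical mean minus $\Lambda(\text{pulls})$'' has depth $\Delta_a$, and this
profile cannot be improved at one instance without a loss at another
(Corollary~\ref{cor:slog}).

\paragraph{Worst-case regret is nearly linear.}
Every algorithm in $\LA$ has worst-case regret at least of order $T\log K/\Pi(T)$ at
infinitely many horizons. The index just described matches this order at all large
horizons (Theorem~\ref{thm:worst}).

\paragraph{A Unified View.}
The running minimum of an arm's index does not depend on its competitors. Running
minima therefore put arms from different instances on a common scale. A regret
guarantee compares the pull counts at which two arms reach the same point of this
scale, and such comparisons compose along any decreasing sequence of means. The whole
composition can shrink a pull count by at most one logarithm, because the last arm
could be an optimal arm that was unlucky.

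\section{Related Work}

The closest work is that of \citet{gore2026}. We owe to them the model, the coupling
of instances through tapes, and the observation that rates compose and then collide
with the Lai--Robbins bound. Their composition theorem treats three arms and assumes
matching upper and lower bounds on pull counts, with regular rates. Our
Theorem~\ref{thm:chain} treats chains of any length and needs only upper bounds in
expectation. They also analyse the index $-(1-u)\psi(n)$, for empirical mean $u$ and
pull count $n$. It gives pull counts $\psi^{-1}(\gamma\psi(T))+O(1)$ with an
instance-dependent $\gamma<1$, provided this function is $\omega(\log T)$ for every
$\gamma\in(0,1)$. That proviso is preserved by self-composition, so none of these
bounds is $O(\log^{[d]}T)$ with $d>0$. Our super-logarithmic index is a variant of
theirs, and Lemma~\ref{lem:upper} adapts their analysis.

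The change of measure in Lemma~\ref{lem:measure} is a crude form of the argument of
\citet{lai1985}, which \citet{salomon2011} extended to algorithms with polynomial
regret. Indices that are frozen between pulls are not weak in themselves. The index of
MOSS \citep{audibert2009} is frozen and attains regret $O(\sqrt{KT})$, but it is tuned
to the horizon.

Three further tools are classical. Running minima of indices are the lower envelopes,
or prevailing charges, of Gittins index theory \citep{mandelbaum1986,weber1992}.
Fractional iteration of the exponential was studied by \citet{kneser1950}, and
$\Lambda$ is the generalized logarithm of \citet{clenshaw1984}. In
Section~\ref{sec:worst} we use the principle that comparisons between independent
random variables cannot form a cycle if each holds with probability above $3/4$
\citep{usiskin1964}.

\section{Asynchronous Local Algorithms}

Section~\ref{sec:compare} compares arms across instances and proves the lower bounds.
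Section~\ref{sec:families} constructs matching algorithms, and Section~\ref{sec:depth}
derives the trade-off between instances. We write \emph{whp} for ``with probability
tending to one as the running variable tends to infinity''.

\subsection{The Pathwise Comparison}\label{sec:compare}

Fix $\A\in\LA$. For an arm $b$ and a real number $n>0$, let
\[
W_b(n)=\min\{M_b(j): j\in\mathbb Z,\ 0\le j<n\}.
\]
This is non-increasing in $n$, and it depends only on the label and tapes of $b$.
In an execution, we say that $(x,n)$ \emph{precedes} $(y,n')$ if $N_x(T)\ge n$ and
$N_y(T)<n'$ at some time $T$. The second part of the next lemma gives a strict
inequality, which will let us handle arbitrary tie-breaking rules.

\begin{lemma}[Precedence]\label{lem:precede}
\leavevmode
\begin{enumerate}
\item[(i)] If $(x,n)$ precedes $(y,n')$ in some instance, then $W_x(n)\ge W_y(n')$.
\item[(ii)] Let $\{x,y\}\cup S$ and $\{y,z\}\cup S$ be instances with
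$\ell(x)=\ell(z)\ne\ell(y)$. Suppose that $(x,n)$ precedes $(y,n')$ in the first and
$(y,n')$ precedes $(z,n'')$ in the second. Then $W_x(n)>W_z(n'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each integer $0\le j<n$, arm $x$ was pulled at count $j$ while $y$ had some
count $j'<n'$. Hence $M_x(j)\ge M_y(j')\ge W_y(n')$.

(ii) If the claim fails, then (i) gives $W_x(n)=W_y(n')=W_z(n'')=:s$. For each arm
$b$ put
\[
e_b=\inf\{j:M_b(j)\le s\},\qquad h_b=\inf\{j:M_b(j)<s\},
\]
with $\inf\emptyset=\infty$. Then $W_b(r)=s$ if and only if $e_b<r\le h_b$.

Consider any execution. As long as some arm has count below its $e_b$, only such arms
are pulled, since their indices exceed $s$. So no count passes $e_b$ until all counts
equal their $e_b$. At that moment the arms with $e_b<h_b$ have index $s$ and the
others have smaller indices. Let $\Omega$ be the set of labels of the former. If
$\Omega\ne\emptyset$, the arm $b$ labelled $\gt(\Omega)$ is now pulled until its count
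reaches $h_b$, because during this block the set of maximizing labels is always
$\{\ell(b)\}$ or $\Omega$. If the block ends, the same happens with
$\Omega\setminus\{\ell(b)\}$, and so on. The order of the blocks is thus determined by
$\Omega$.

Each of $x,y,z$ has $e_b<h_b$, so our two instances have the same $\Omega$. In the
first, the block of $x$ starts before that of $y$ ends, so $\ell(x)$ comes before
$\ell(y)$ in the order. In the second, for the same reason, $\ell(y)$ comes before
$\ell(z)=\ell(x)$. This is a contradiction.
\end{proof}

\begin{lemma}[Better arms stay ahead]\label{lem:ahead}
Let $x,y$ be arms with $\mu_x>\mu_y$. Their labels may coincide. The statement
\[
W_x(n)>W_y(n^\gamma)\quad\text{whp}
\]
holds for $\gamma=1$ if $\A$ is sublinear, for some $\gamma\in(0,1)$ if $\A$ is
polynomially good, and for all $\gamma\in(0,1]$ if $\A$ is uniformly good.
\end{lemma}

\begin{proof}
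Insert new Bernoulli arms to get a sequence $x=b_0,b_1,\dots,b_r=y$ whose means
strictly decrease and whose labels alternate between two values. We take $r=2$ if
$\ell(x)=\ell(y)$ and $r=3$ otherwise. Let $S$ consist of new Bernoulli arms of mean
$\mu_y$ on the other $K-2$ labels. The instance $\{b_{i-1},b_i\}\cup S$ has the unique
optimal arm $b_{i-1}$.

Choose $\eta\in(0,1]$ such that, on each of these $r$ instances, the expected number
of suboptimal pulls by time $T$ is $o(T^\eta)$. The three hypotheses allow,
respectively, $\eta=1$, some $\eta<1$, and any $\eta$. By Markov's inequality, whp
fewer than $n^\eta$ of the first $\lceil2n\rceil$ pulls are suboptimal. In that case
$(b_{i-1},n)$ precedes $(b_i,n^\eta)$. Use this in the $i$-th instance with
$n^{\eta^{i-1}}$ in place of $n$. Apply Lemma~\ref{lem:precede}(ii) to the first two
instances, and Lemma~\ref{lem:precede}(i) to the third if $r=3$. The claim follows
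with $\gamma=\eta^r$.
\end{proof}

Next we express the horizon of an instance through an arm that lies outside it.

\begin{lemma}[An outside arm as a clock]\label{lem:clock}
Let $\A$ be polynomially good, let $a$ be an arm of an instance $\nu$, and let $x$ be
an arm with $\mu_x>\mu^*(\nu)$. Then whp as $t\to\infty$,
\[
W_x(t)>W_a(n)\quad\text{for every }n>N_a(\lfloor t\rfloor),
\]
where the pull count is taken in $\nu$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ahead} and a union bound, whp $W_x(t)>W_b(\lfloor t\rfloor/K)$ for
all arms $b$ of $\nu$. Some $b$ has $N_b(\lfloor t\rfloor)\ge\lfloor t\rfloor/K$. For
this arm, Lemma~\ref{lem:precede}(i) gives $W_b(\lfloor t\rfloor/K)\ge W_a(n)$. This
includes the case $b=a$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:measure}
Let $x,y$ be Bernoulli arms with different labels, and let
$\max\{\mu_x,\mu_y\}<p<1$. Let $\tilde\nu$ be the Bernoulli instance with mean $p$ at
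label $\ell(y)$ and mean $\mu_x$ at all other labels. For all $t\ge1$ and $m>0$,
\begin{equation}\label{eq:measure}
R_{\lfloor t\rfloor}(\A,\tilde\nu)\ \ge\
(p-\mu_x)\,(\lfloor t\rfloor-m)\,(1-p)^m\,\PP\big(W_x(t)>W_y(m)\big).
\end{equation}
If $\A$ is polynomially good, there is therefore $\kappa>0$ with
$\PP\big(W_x(t)>W_y(\kappa\log t)\big)\to0$.
\end{lemma}

\begin{proof}
We may take $x$ to be an arm of $\tilde\nu$. Let $y'$ be the optimal arm of
$\tilde\nu$. A binary string of length $j$ is at least $(1-p)^j$ times as likely under
mean $p$ as under mean $\mu_y$. Since $W_y(m)$ involves fewer than $m$ rewards, and
$y'$ has the label of $y$,
\[
\PP\big(W_x(t)>W_{y'}(m)\big)\ge(1-p)^m\,\PP\big(W_x(t)>W_y(m)\big).
\]
If $N_{y'}(\lfloor t\rfloor)\ge m$, then $N_x(\lfloor t\rfloor)<t$, and
Lemma~\ref{lem:precede}(i) gives $W_{y'}(m)\ge W_x(t)$. So on the event
$W_x(t)>W_{y'}(m)$, more than $\lfloor t\rfloor-m$ pulls have gap $p-\mu_x$. This
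proves \eqref{eq:measure}. If $R_T(\A,\tilde\nu)=O(T^\beta)$ with $\beta<1$, choose
$\kappa>0$ with $\kappa\log\frac1{1-p}<1-\beta$.
\end{proof}

These lemmas give our first strengthening of the impossibility theorem. We place one
auxiliary arm above the given instance and another below the arm of interest.

\begin{theorem}[Every instance is hard]\label{thm:every}
Let $\A\in\LA$ be uniformly good. For every instance $\nu$, every arm $a$ with
$0<\mu_a<\mu^*<1$, and every $c>0$,
\[
\lim_{T\to\infty}\PP\big(N_a(T)\ge(\log T)^c\big)=1 .
\]
Consequently $R_T(\A,\nu)/(\log T)^c\to\infty$ for every $c>0$.
\end{theorem}

\begin{proof}
We may assume $c\ge1$. Take Bernoulli arms $x,y$ with different labels such that
$\mu^*<\mu_x<1$ and $\mu_y<\mu_a$. Apply Lemma~\ref{lem:clock}, and
Lemma~\ref{lem:ahead} with $\gamma=1/(2c)$. Outside an event of vanishing probability,
$N_a(T)<(\log T)^c$ implies
\[
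W_x(T)>W_a\big((\log T)^c\big)>W_y\big(\sqrt{\log T}\big)\ge W_y(\kappa\log T),
\]
with $\kappa$ from Lemma~\ref{lem:measure}. By that lemma, the displayed event also
has vanishing probability.
\end{proof}

The same method links any number of instances. For compact intervals, write $J>J'$ if
$\min J>\max J'$.

\begin{theorem}[Chain inequality]\label{thm:chain}
Let $\A\in\LA$ be polynomially good. For $i=1,\dots,k$, let $a_i$ be a suboptimal arm
of an instance $\nu^i$, on which $\E[N_{a_i}(T)]=O(\phi_i(T))$ for a rate $\phi_i$.
Suppose that the intervals $J_i=[\mu_{a_i},\mu^*(\nu^i)]$ lie in $(0,1)$ and satisfy
$J_1>\dots>J_k$. Then $\Phi=\phi_k\circ\dots\circ\phi_1$ satisfies
$\Phi(t)/\log t\to\infty$.
\end{theorem}

\begin{proof}
Take new Bernoulli arms $x_0,\dots,x_{k+1}$ with strictly decreasing means in $(0,1)$,
such that $J_i\subset(\mu_{x_i},\mu_{x_{i-1}})$ for $1\le i\le k$ and
$\ell(x_0)\ne\ell(x_{k+1})$.

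\textbf{1. One link.} Fix $1\le i\le k$. Let $\gamma<1$ be given by
Lemma~\ref{lem:ahead} for the pair $(a_i,x_i)$, and put $n=\phi_i(t)^{1/\gamma}$.
Since $\phi_i(t)/n\to0$, Markov's inequality gives $N_{a_i}(\lfloor t\rfloor)<n$ whp.
Lemmas~\ref{lem:clock} and~\ref{lem:ahead} then give
\[
W_{x_{i-1}}(t)>W_{a_i}(n)>W_{x_i}\big(\phi_i(t)\big)\quad\text{whp}.
\]

\textbf{2. Composition.} Use the $i$-th link at the argument
$\phi_{i-1}\circ\dots\circ\phi_1(t)$, which is deterministic and tends to infinity.
Then apply Lemma~\ref{lem:ahead} to $(x_k,x_{k+1})$. For some $\gamma'\in(0,1)$, a
union bound gives
\[
W_{x_0}(t)>W_{x_k}\big(\Phi(t)\big)>W_{x_{k+1}}\big(\Phi(t)^{\gamma'}\big)
\quad\text{whp}.
\]
Let $\kappa$ be given by Lemma~\ref{lem:measure} for $(x_0,x_{k+1})$. As $W_{x_{k+1}}$
is non-increasing, that lemma forces $\Phi(t)^{\gamma'}>\kappa\log t$ for all large
$t$. Since $\gamma'<1$, the claim follows.
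\end{proof}

\subsection{Achievable Regret Families}\label{sec:families}

We now show that the chain inequality is the only obstruction. The next definition
lets the desired rate depend on where the means lie.

\begin{definition}[Specifications]
A \emph{requirement} is a pair $(J,\phi)$, where $J\subset(0,1)$ is a compact
interval, possibly a single point, and $\phi$ is a rate. An algorithm \emph{meets} it
on an instance if $\E[N_a(T)]=O(\phi(T))$ for every arm $a$ with
$J\subset(\mu_a,\mu^*)$.

A \emph{specification} is a countable set of requirements with the following property:
every non-empty open subinterval of $(0,1)$ contains the interval of some requirement
whose rate is $O(t^\beta)$ for some $\beta<1$.

A \emph{chain} is a sequence of requirements $(J_1,\phi_1),\dots,(J_k,\phi_k)$ with
$J_1>\dots>J_k$. Its \emph{composite} is $\phi_k\circ\dots\circ\phi_1$. The empty
chain has composite $t\mapsto t$.
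\end{definition}

The property in the second paragraph ensures that an algorithm meeting the
specification is polynomially good. No continuity or other regularity of the rates is
assumed.

Our algorithms will use \emph{monotone indices}. These have the form
$M_b(n)=I(\hat\mu_{b,n},n)$, where $I$ is non-decreasing in its first argument and
non-increasing in its second. Here $\hat\mu_{b,n}$ is the mean of the first $n$
rewards of $b$, and $\hat\mu_{b,0}=0$. Such an index uses no labels, no random bits
and no knowledge of $K$.

\begin{lemma}\label{lem:upper}
Run a monotone index $I$ with any tie-breaking rule, and let $\mu_a<u<v<\mu^*$.
Suppose that $m_T/\log T\to\infty$ and that, for all large $T$, we have $m_T\le n_T$
and
\[
I(0,n)\ge I(v,T)\ \text{ for }n<m_T,\qquad I(u,n)<I(v,T)\ \text{ for }n>n_T .
\]
Then $\E[N_a(T)]\le n_T+2$ for all large $T$.
\end{lemma}

\begin{proof}
Let $a^*$ be an optimal arm and put $\epsilon=\min\{u-\mu_a,\mu^*-v\}$. Let $G$ be the
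event that $\hat\mu_{a,n}\le u$ and $\hat\mu_{a^*,n}\ge v$ for all $n\ge m_T$.
Hoeffding's inequality gives
$\PP(G^c)\le2\sum_{n\ge m_T}e^{-2n\epsilon^2}=o(1/T)$.

On $G$, the index of $a^*$ is at least $I(v,T)$ at every count $n\le T$. This follows
from the hypothesis when $n<m_T$, and from monotonicity otherwise. The index of $a$ is
below $I(v,T)$ at every count $n>n_T$. Hence $N_a(T)\le n_T+1$ on $G$, while $G^c$
contributes $o(1)$ to the expectation.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For every specification $\mathcal R$ and every set $L$ of $K\ge2$ labels, the
following are equivalent.
\begin{enumerate}
\item[(a)] Some algorithm in $\LA$ meets all of $\mathcal R$ on all Bernoulli
instances with label set $L$.
\item[(b)] The composite $\Phi$ of each chain in $\mathcal R$ satisfies
$\Phi(t)\ge\log t$ for all large $t$.
\item[(c)] Some monotone index meets all of $\mathcal R$ on all instances, for every
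number of arms, all reward laws on $[0,1]$, and every tie-breaking rule.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Assume (a), and let $\D$ be the set of Bernoulli laws. The
algorithm is polynomially good. Given a non-empty chain, choose disjoint intervals
$[q_i,p_i]\subset(0,1)$ with $J_i\subset(q_i,p_i)$. Let $\nu^i$ have one arm of mean
$p_i$ and $K-1$ arms of mean $q_i$. Theorem~\ref{thm:chain} gives (b).

Now assume (b), and enumerate $\mathcal R$ as $(J_i,\phi_i)_{i\ge1}$. We shall build
quotas $Q(s,u)$, to be read as the number of pulls due by stage $s$ to an arm with
empirical mean $u$.

\textbf{1. Finitely many requirements.} For $k\ge0$, $t\ge1$ and $u\in[0,1]$, let
$Q_k(t,u)$ be the minimum of $\Phi(t)$ over the composites of all chains that use only
the first $k$ requirements and have all their intervals in $(u,1)$. There are finitely
many such chains, including the empty one. Thus $1\le Q_k(t,u)\le t$, and $Q_k$ is
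non-decreasing in $u$. Appending requirement $i$ to a minimizing chain for $v$ shows
that
\begin{equation}\label{eq:finite}
Q_k(t,u)\le\phi_i\big(Q_k(t,v)\big)\qquad\text{if }i\le k\text{ and }J_i\subset(u,v).
\end{equation}
Every chain in $\mathcal R$ can be extended at its lower end by a requirement of rate
$O(t^\beta)$ with $\beta<1$. Applying (b) to the extended chain shows that the
original composite is $\omega(\log t)$. Hence $Q_k(t,0)/\log t\to\infty$ for each $k$.

\textbf{2. All requirements.} Choose integers $1<t_1<t_2<\cdots$ with
$Q_k(t,0)\ge k\log t$ for $t\ge t_k$, and let $k(t)=|\{k:t_k\le t\}|$. For integers
$s\ge1$ define
\[
Q(s,u)=\max_{t\in\{1,\dots,s\}}Q_{k(t)}(t,u).
\]
This is non-decreasing in both arguments. It satisfies $1\le Q(s,u)\le s$ and
$Q(s,0)/\log s\to\infty$. The terms with $t<t_i$ are smaller than $t_i$, and
\eqref{eq:finite} applies to all other terms. Therefore
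\begin{equation}\label{eq:quota}
Q(s,u)\le\max\big\{t_i,\ \phi_i(Q(s,v))\big\}\qquad\text{if }J_i\subset(u,v).
\end{equation}

\textbf{3. The index.} Define
\[
\sigma(u,n)=\min\{s\ge1:Q(s,u)>n\},\qquad I(u,n)=u-\sigma(u,n).
\]
This is a monotone index. Take an instance and an arm with $J_i\subset(\mu_a,\mu^*)$,
and choose $\mu_a<u<v<\mu^*$ with $J_i\subset(u,v)$. Given $T$, let $s=\sigma(v,T)$,
so that $I(v,T)=v-s$. From $T<Q(s,v)\le s$ we get $s-1\ge T$, and the minimality of
$s$ gives $Q(s-1,v)\le T$.

Put $m_T=Q(s-1,0)$ and $n_T=Q(s-1,u)$. Then $n_T\ge m_T\ge Q(T,0)=\omega(\log T)$.
For $n<m_T$ we have $\sigma(0,n)\le s-1$, so $I(0,n)\ge1-s\ge I(v,T)$. For $n>n_T$ we
have $\sigma(u,n)\ge s$, so $I(u,n)\le u-s<I(v,T)$. By Lemma~\ref{lem:upper} and
\eqref{eq:quota}, for all large $T$,
\[
\E[N_a(T)]\le Q(s-1,u)+2\le\phi_i(T)+2 .\qedhere
\]
\end{proof}

\begin{corollary}[One rate for all instances]\label{cor:uniform}
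Let $\phi$ be a rate with $\phi(t)=O(t^\beta)$ for some $\beta<1$. Regret
$O(\phi(T))$ on all instances is attainable in $\LA$ if and only if, for every $k$,
we have $\phi^{\circ k}(t)\ge\log t$ for all large $t$. The criterion is the same for
the Bernoulli instances with label set $L$. In particular:
\begin{enumerate}
\item[(i)] For every $\A\in\LA$, $K\ge2$ and $d>0$, some $K$-armed Bernoulli instance
has regret that is not $O(\log^{[d]}T)$.
\item[(ii)] If $\Lambda(t)-\Lambda(\phi(t))\to0$, however slowly, then $\phi$ is
attainable.
\item[(iii)] If $\phi$ is attainable, then so is $\phi\circ\phi$, which is $o(\phi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\{(\{r\},\phi):r\in\mathbb Q\cap(0,1)\}$, whose
composites are the $\phi^{\circ k}$. For (i), the composite $\log^{[kd]}$ violates the
criterion when $kd>1$. For (ii), $\Lambda(\phi^{\circ k}(t))=\Lambda(t)-o(1)$
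eventually exceeds $\Lambda(\log t)=\Lambda(t)-1$. For (iii), use
$(\phi\circ\phi)^{\circ k}=\phi^{\circ2k}$.
\end{proof}

Let $\mathcal U$ be the specification consisting of all $(\{r\},t^{1/j})$ with
$r\in\mathbb Q\cap(0,1)$ and integer $j\ge2$. Meeting $\mathcal U$ is the same as
being uniformly good. By adding requirements to $\mathcal U$, we show that
Theorem~\ref{thm:every} is sharp in two senses.

\begin{corollary}\label{cor:sharp}
Let $\phi$ be a rate with $\log\phi(t)/\log\log t\to\infty$.
\begin{enumerate}
\item[(i)] For each $\theta\in(0,1)$, some uniformly good algorithm in $\LA$ has
$\E[N_a(T)]=O(\phi(T))$ whenever $\mu_a<\theta<\mu^*$.
\item[(ii)] For any positive integers $T_1,T_2,\dots$ with $T_{j+1}>e^{T_j}$, some
uniformly good algorithm in $\LA$ has $R_{T_j}=O(\phi(T_j))$ on every instance.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Add $(\{\theta\},\phi)$ to $\mathcal U$. Each composite is $t^\alpha$ or
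$\phi(t^\alpha)^{\alpha'}$ with $\alpha,\alpha'>0$, and so eventually exceeds
$\log t$.

(ii) Put $T_0=0$, and define the rate $\chi(t)=\min\{t,\phi(T_j)\}$ for
$T_{j-1}<t\le T_j$. Add $(\{r\},\chi)$ to $\mathcal U$ for all rational $r\in(0,1)$.
Consider a chain with composite $\Phi$, and let $\alpha\in(0,1]$ be the product of the
exponents of its power functions. For large $t$, choose $j$ with
$T_{j-1}<t^\alpha\le T_j$ and let $z=\min\{t,\phi(T_j)\}$. Since
$\phi(T_j)^\alpha\ge\log T_j>T_{j-1}$, we have $z^\alpha>T_{j-1}$. The function $\chi$
is the identity on $(T_{j-1},z]$, so $\Phi(z)=z^\alpha$. Therefore
\[
\Phi(t)\ge z^\alpha\ge\min\{t,\phi(t^\alpha)\}^\alpha\ge\log t .
\]
Theorem~\ref{thm:main} applies, and $\chi(T_j)\le\phi(T_j)$.
\end{proof}

\subsection{Sharing One Logarithm}\label{sec:depth}

Corollary~\ref{cor:uniform} forbids a common iterate $\log^{[d]}$ for all instances,
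but it allows $d$ to vary with the instance. The \emph{depth} of a suboptimal arm is
\[
d_a(\nu)=\sup\big\{d\ge0:\ \E[N_a(T)]=O(\log^{[d]}T)\big\}.
\]
An algorithm with logarithmic regret has depth at least $1$ on every instance. In
$\LA$, one unit of depth must be divided among disjoint intervals of means.

\begin{theorem}[Depth profiles]\label{thm:depth}
\leavevmode
\begin{enumerate}
\item[(i)] For each polynomially good $\A\in\LA$ there is a probability measure $\rho$
on $[0,1]$ such that $d_a(\nu)\le\rho([\mu_a,\mu^*])$ for every instance and every arm
with $0<\mu_a<\mu^*<1$.
\item[(ii)] For each probability measure $\rho$ on $[0,1]$ there is a uniformly good
monotone index such that $d_a(\nu)\ge\rho((\mu_a,\mu^*))$ for every instance and every
suboptimal arm.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take finitely many pairs $(\nu^i,a_i)$ whose intervals
$[\mu_{a_i},\mu^*(\nu^i)]$ are disjoint and lie in $(0,1)$. If
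$\E[N_{a_i}(T)]=O(\log^{[d_i]}T)$ for each $i$, then Theorem~\ref{thm:chain} shows
that $\log^{[\sum_id_i]}t=\omega(\log t)$, so $\sum_id_i<1$. Hence
$\sum_id_{a_i}(\nu^i)\le1$.

For $v\in[0,1]$, let $F(v)$ be the supremum of this sum over all such families with
intervals inside $(0,v)$, the empty family included. Then $F$ is non-decreasing, with
$F(0)=0$ and $F(1)\le1$. It is left-continuous because the intervals are compact. So
there is a probability measure with $\rho([0,v))=F(v)$ and $\rho(\{1\})=1-F(1)$.
Adding $(\nu,a)$ to a family inside $(0,\mu_a)$ gives $F(v)\ge F(\mu_a)+d_a(\nu)$ for
all $v\in(\mu^*,1]$. Now let $v\downarrow\mu^*$.

(ii) Add to $\mathcal U$ all requirements $([q,p],\log^{[d]})$ with rational $q,p,d$
such that $0<q\le p<1$ and $0<d<\rho([q,p])$. The intervals in a chain are disjoint,
so its values of $d$ have a sum $\bar d<1$. By \eqref{eq:slow}, its composite
satisfies $\Lambda(\Phi(t))=\Lambda(t)-\bar d-o(1)$, which eventually exceeds
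$\Lambda(\log t)$. Theorem~\ref{thm:main} supplies the index. Finally,
$\rho((\mu_a,\mu^*))$ is the supremum of $\rho([q,p])$ over rational intervals
$[q,p]\subset(\mu_a,\mu^*)$.
\end{proof}

Lebesgue measure is attained by an explicit index.

\begin{corollary}[The super-logarithmic index]\label{cor:slog}
Under the index $I_\Lambda(u,n)=u-\Lambda(n)$, on every instance and for every
$0<d<\Delta_a$,
\[
\E[N_a(T)]\le\log^{[d]}T+2\qquad\text{for all large }T .
\]
Conversely, suppose that $\A\in\LA$ has $d_a(\nu)\ge\Delta_a$ for all instances and
suboptimal arms. Then $d_a(\nu)=\Delta_a$ whenever $0<\mu_a<\mu^*<1$. This applies in
particular to $I_\Lambda$.
\end{corollary}

\begin{proof}
Choose $\mu_a<u<v<\mu^*$ with $v-u=d$, and let $m_T=\log^{[v]}T$ and
$n_T=\log^{[d]}T$. As $d<v<1$, we have $m_T\le n_T$ and $m_T=\omega(\log T)$. For
large $T$, the two index inequalities of Lemma~\ref{lem:upper} read
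$\Lambda(n)\le\Lambda(T)-v$ for $n<m_T$ and $\Lambda(n)>\Lambda(T)-d$ for $n>n_T$.
Both hold, which proves the bound.

For the converse, positive depths make $\A$ uniformly good. Its measure from
Theorem~\ref{thm:depth}(i) satisfies $\rho([q,p])\ge p-q$ for all $0<q<p<1$. Since
$\rho$ has total mass one, it is Lebesgue measure.
\end{proof}

\section{Worst-Case Regret}\label{sec:worst}

So far the instance has been fixed while $T$ grows. We now allow it to depend on $T$.
The lower bound uses a chain whose length grows with $T$, and a union bound over its
links would be too costly. We compare medians of the running minima instead, since
inequalities between medians compose without loss.

We need two estimates on $\Pi$. The ratio $\Pi(t)/t$ is non-increasing. Indeed, it
equals $1/t$ on $[1,e]$ and $(\log t)/t$ on $[e,e^e]$. Beyond $e^e$ it is the product
of $(\log t)^2/t$ and $\Pi(\log t)/\log t$, so the claim follows by induction over the
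intervals between successive towers of $e$. The recursion for $\Pi$ now gives
\begin{equation}\label{eq:Pi}
\log t\le\Pi(t)\le(\log t)^2,\qquad
\frac{\Pi(t)}{\Pi(s)}\le\Big(\frac{\log t}{\log s}\Big)^2\qquad(e\le s\le t).
\end{equation}

\begin{theorem}[Worst-case regret]\label{thm:worst}
Fix a set $L$ of $K\ge2$ labels. Every $\A\in\LA$ satisfies
\[
\limsup_{T\to\infty}\ \frac{\Pi(T)}{T}\,\sup_\nu R_T(\A,\nu)\ \ge\ \frac{\log K}{200},
\]
where $\nu$ ranges over the Bernoulli instances with label set $L$. The index
$I_\Lambda$ satisfies
\[
\limsup_{T\to\infty}\ \frac{\Pi(T)}{T}\,\sup_\nu R_T(I_\Lambda,\nu)\ \le\ 1+\log K,
\]
where $\nu$ ranges over all $K$-armed instances with rewards in $[0,1]$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Put $\eta=(\log K)/200$. Suppose that
$R_T(\A,\nu)\le\eta T/\Pi(T)$ for all $T\ge T_0$ and all Bernoulli instances with
label set $L$. Then $\A$ is sublinear, with $\D$ the set of Bernoulli laws. Let
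$w_b(n)$ be the least median of $W_b(n)$. For distinct arms $x,y$, independence gives
\begin{equation}\label{eq:median}
\PP\big(W_x(n)\le w_x(n),\ W_y(n')\ge w_y(n')\big)\ge\tfrac14 .
\end{equation}

\textbf{1. One link.} Let $n\ge T_0$ be an integer, let $\delta(n)=32\eta/\Pi(n)$, and
let $x$ be a Bernoulli arm with $\mu_x\ge\delta(n)$. We claim that some Bernoulli arm
$y$ of mean $\mu_x-\delta(n)$ satisfies
\begin{equation}\label{eq:link}
w_x(n)\ge w_y(n/K).
\end{equation}
Complete $x$ to an instance with $K-1$ new arms of that mean. The expected number of
suboptimal pulls by time $2n$ is at most $2\eta n/(\delta(n)\Pi(2n))\le n/16$. So some
suboptimal arm $y$ has $\E[N_y(2n)]\le n/(16(K-1))\le n/(8K)$. By Markov's inequality,
\[
\PP\big(N_x(2n)<n\big)\le\tfrac1{16},\qquad\PP\big(N_y(2n)\ge n/K\big)\le\tfrac18 .
\]
Lemma~\ref{lem:precede}(i) gives $\PP\big(W_x(n)<W_y(n/K)\big)\le3/16$. If
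\eqref{eq:link} failed, this probability would be at least $1/4$ by \eqref{eq:median}.

\textbf{2. Composition.} Fix a Bernoulli arm $x$ of mean $1/2$. Let $n=K^h$ with $h$
a large integer, and let $m=K^{h_0}$ be the least power of $K$ with
$m\ge\log\log\log n$. Then $T_0\le m\le K\log\log\log n$. By \eqref{eq:deriv} and the
monotonicity of $\Pi$,
\[
\sum_{j=h_0+1}^{h}\delta(K^j)
\le\frac{32\eta}{\log K}\int_m^n\frac{dt}{t\,\Pi(t)}
=\frac{32}{200}\big(\Lambda(n)-\Lambda(m)\big)\le\frac{96}{200}<\frac12 .
\]
Starting from $x$, we can therefore apply \eqref{eq:link} at the counts
$K^h,K^{h-1},\dots,K^{h_0+1}$ in turn, and all means stay positive. We obtain a
Bernoulli arm $y$ with $\mu_y<1/2$ and $w_x(n)\ge w_y(m)$.

\textbf{3. Contradiction.} Let $x'$ be a Bernoulli arm of mean $3/4$ with
$\ell(x')\ne\ell(y)$. By Lemma~\ref{lem:ahead}, $\PP(W_{x'}(n)>W_x(n))>3/4$ for large
$n$, whichever of the $K$ labels $x'$ has. With \eqref{eq:median} this gives
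$w_{x'}(n)>w_x(n)\ge w_y(m)$. A further use of \eqref{eq:median} gives
$\PP(W_{x'}(n)>W_y(m))\ge1/4$. By \eqref{eq:measure} with $p=7/8$, some Bernoulli
instance has
\[
R_n\ge\frac{n-m}{32}\,8^{-m}\ge\frac{n-m}{32\,(\log\log n)^{K\log8}} .
\]
For large $n$ this exceeds $\eta n/\log n\ge\eta n/\Pi(n)$, contrary to our
assumption.

\medskip
\emph{Upper bound.} All estimates below are uniform over $K$-armed instances. Put
$\epsilon=T^{-1/5}$ and $T'=T/(\log T)^3$, and let $a^*$ be an optimal arm. Let $G$ be
the event that
\begin{align*}
\hat\mu_{a^*,n}&\ge\mu^*-(\log T)^{-1/4}&&\text{for all }n>\log T,\\
|\hat\mu_{b,n}-\mu_b|&\le\epsilon&&\text{for all arms $b$ and all }\sqrt T<n\le T .
\end{align*}
By Hoeffding's inequality,
\[
\PP(G^c)\le\sum_{n>\log T}e^{-2n/\sqrt{\log T}}+2KTe^{-2T^{1/10}}
=o\big((\log T)^{-2}\big).
\]

\textbf{1. The optimal arm.} For large $T$, on $G$, the index of $a^*$ is at least
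$\mu^*-\epsilon-\Lambda(T)$ at every count $n\le T$. For $n\le\log T$ this holds
because $\Lambda(T)-\Lambda(n)\ge1$. For $n>\sqrt T$ it follows from the second
condition of $G$. For $\log T<n\le\sqrt T$ it follows from the first condition, since
\eqref{eq:deriv} and \eqref{eq:Pi} give
\[
\Lambda(T)-\Lambda(n)\ge\frac{\log T}{2\Pi(T)}=\frac1{2\Pi(\log T)}
\ge\frac1{2(\log\log T)^2}\ge(\log T)^{-1/4}.
\]

\textbf{2. The cost of a pull.} Suppose that $G$ holds and that arm $a$ is pulled at a
count $n\ge T'$ within the first $T$ rounds. Comparing its index with that of $a^*$
gives $\mu_a+\epsilon-\Lambda(n)\ge\mu^*-\epsilon-\Lambda(T)$. By \eqref{eq:deriv},
\[
\Delta_a\le2\epsilon+\frac{\log(T/n)}{\Pi(T')} .
\]

\textbf{3. Summation.} Write $N_a=N_a(T)$. The bound $N!\ge(N/e)^N$ and Jensen's
inequality give
\[
\sum_a\sum_{n=1}^{N_a}\log\frac Tn\le\sum_{a:N_a>0}N_a\log\frac{eT}{N_a}
\le T(1+\log K).
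\]
At most $K(T'+1)$ pulls occur at counts below $T'$. Hence
\[
R_T(I_\Lambda,\nu)\le\frac{T(1+\log K)}{\Pi(T')}+K(T'+1)+2\epsilon T+T\,\PP(G^c).
\]
By \eqref{eq:Pi}, $\Pi(T)/\Pi(T')\to1$ and the last three terms are $o(T/\Pi(T))$.
\end{proof}

\section{Limitations and Future Work}

Theorem~\ref{thm:main} concerns specifications that ask for polynomially sublinear
regret on every instance. Its requirements apply when the two means lie strictly
outside an interval, and accordingly Theorem~\ref{thm:depth} does not settle the
contribution of an atom of $\rho$ at $\mu_a$ or $\mu^*$.

The lower bounds in Corollary~\ref{cor:uniform} and Theorems~\ref{thm:depth}
and~\ref{thm:worst} hold along a sequence of horizons. Corollary~\ref{cor:sharp}(ii)
shows that this is unavoidable for the first two. The constants in
Theorem~\ref{thm:worst} do not match, and the exact constant is open.

Like the theorem we strengthen, our lower bounds assume deterministic tie-breaking and
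independent randomness across arms. The median argument depends on this independence,
so a random seed shared by all arms might change the worst-case rate. We do not
address the question of \citet{gore2026} on how many random bits a synchronous index
needs.

\section{Concluding Remarks}

For a uniformly good algorithm, giving up the clock rules out polylogarithmic regret
on every instance with unequal means in $(0,1)$. For polynomially good algorithms one
condition describes the loss: guarantees compose along decreasing means, and every
composite must stay above the logarithm. Any specification that respects this
condition is met by a deterministic function of the empirical mean and the pull count.
One such function, $u-\Lambda(n)$, has an undominated depth profile and also attains
the optimal worst-case order $T\log K/\Pi(T)$.

\end{document}
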